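\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cl}{\boldsymbol{c}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\SD}{\mathrm{S}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Com}{\mathrm{Com}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\itm}[1]{{\rm(\textit{\romannumeral#1})}}

\begin{document}

\title{Monotony conditions on closure operators expressible by systems of
  isotone Galois connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Vychodil proved that the fuzzy closure operators given by an idempotent
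  truth-stressing hedge are the closure operators parameterized by a suitable
  system of isotone Galois connections. We determine how far this
  representation extends. Over any complete residuated lattice and any
  universe with at least two elements, the monotony condition given by an
  isotone subdiagonal map is expressible by some system of isotone Galois
  connections iff the least hedge above the map is idempotent. With at least
  three elements, this holds iff the corresponding class of closure systems
  is closed under binary intersections. Neither bound can be lowered. The
  result comes from a criterion valid in sufficiently large direct powers of
  any complete lattice. For finite chains and finite universes with at least
  three elements, we show that a hedge is idempotent iff its closure
  operators form a meet-semidistributive lattice. Finally, entailment of
  if-then rules, which is polynomial for each idempotent hedge on a fixed
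  finite residuated lattice, is shown to be PSPACE-complete for a hedge on a
  seven-element BL-chain.
\end{abstract}

\section{Introduction}
Closure operators on fuzzy sets describe consequence in logics of graded
if-then rules and the formation of concepts in data with graded attributes.
Such an operator $\cl$ is usually required to preserve approximate inclusion
to some extent. There are two ways to state a requirement of this kind:
\begin{enumerate}
\item One may bound the degree of inclusion of closures from below by asking
  that $\varphi(\SD(A,B)) \leq \SD(\cl(A),\cl(B))$. Here $\SD$ is the graded
  subsethood and $\varphi$ is an isotone map on truth degrees with
  $\varphi(a) \leq a$. The $\LL_K$-closure operators of
  Belohlavek~\cite{Be} have this form. So do the $\LL^*$-closure operators of
  Belohlavek, Funiokov\'a, and Vychodil~\cite{BFV}, for which $\varphi$ is a
  truth-stressing hedge.
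\item One may fix a system $S$ of isotone Galois connections and ask that
  their upper adjoints send closed elements to closed elements. This gives
  the $S$-closure operators of Vychodil~\cite{Vy}, which make sense in every
  complete lattice and come with Armstrong-style inference systems.
\end{enumerate}
The principal representation result of~\cite{Vy} (Theorem~1 and Corollary~2
there) reduces the first approach to the second when $\varphi$ is an
\emph{idempotent} hedge. A companion result does so for $\LL_K$-closure
operators. Idempotency excludes the usual interpretation $a^* = a^2$ of ``very
true''. An example in~\cite[Remark~3\,(b)]{Vy} shows that the particular
system $S$ used in the reduction can fail for a non-idempotent hedge. It
leaves open whether a different system could be used, and for which hedges.

The logic of $S$-closure operators was developed further in~\cite{CEMV}.
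Essentially the same operators are known as structural closure operators, or
nuclei, on quantale modules~\cite{GT,Ru}. Hedges without idempotency are well
studied as logical connectives~\cite{EGN}, whereas work on graded attribute
implications continues to include idempotency in the definition of a
hedge~\cite{BV,Ko}. We are not aware of an earlier criterion for a monotony
condition to be expressible by isotone Galois connections.

We give such a criterion. For every complete residuated lattice and every
universe with at least two elements, the condition given by $\varphi$ is
expressible by some $S$ iff the least hedge above $\varphi$ is idempotent
(Theorem~\ref{th:graded}). No assumption is made about the form of the
connections in $S$. This is an instance of our main theorem
(Theorem~\ref{th:main}), which concerns sufficiently large direct powers of
arbitrary complete lattices and also covers temporal conditions. For the case
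in which the criterion fails, we identify the least expressible class
containing the given one. Its closure systems are exactly the projections of
intersections of two systems that satisfy the given condition over a larger
universe (Theorem~\ref{th:two}). Two further results limit indirect reductions.
One is an order-theoretic obstruction for every non-idempotent hedge on a
finite chain, over finite universes with at least three elements
(Theorem~\ref{th:sd}). The other is a computational obstruction for one
particular hedge (Theorem~\ref{th:pspace}).

Section~\ref{sec:prelim} fixes the notation. The general results are proved in
Section~\ref{sec:P} and applied to graded and temporal conditions in
Section~\ref{sec:examples}. Section~\ref{sec:props} contains the two
obstructions, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\LL = \langle L,\leq\rangle$ is a complete lattice with bounds
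$0$ and $1$, and $Y$ is a non-empty set. The pointwise order, suprema, and
infima in $L^Y$ are written $\subseteq$, $\bigcup$, and $\bigcap$, and its
bounds are $0_Y$ and $1_Y$. For maps from $L$ to $L$ we keep the symbols
$\leq$, $\bigvee$, and $\bigwedge$. The restriction of $A \in L^Y$ to
$X \subseteq Y$ is $A|_X$.

\subsection{Isotone Galois connections}
A map $f\colon L \to L$ is a \emph{lower adjoint} if there is a map
$f^\sharp\colon L \to L$ such that $f(a) \leq b$ is equivalent to
$a \leq f^\sharp(b)$. This happens iff $f$ preserves all suprema. The
\emph{upper adjoint} $f^\sharp$ is then unique and preserves all infima, and
$ff^\sharp \leq \one \leq f^\sharp f$, where $\one$ is the identity. We
identify the isotone Galois connection $\pair{f}{f^\sharp}$ with $f$.
Compositions and pointwise suprema of lower adjoints are lower adjoints.

Any $f\colon L \to L$ acts \emph{pointwise} on $L^Y$ by $(fA)(y) = f(A(y))$.
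In this way, lower adjoints in $L$ become lower adjoints in $L^Y$. In general,
$L^Y$ has many lower adjoints that are not of this form.

\subsection{Residuated lattices and hedges}
A \emph{complete residuated lattice} is a complete lattice with a commutative
monoid operation $\otimes$, whose unit is $1$, and an operation $\rightarrow$
such that each \emph{multiplication} $f_{a\otimes}\colon b \mapsto a \otimes b$
has the upper adjoint $b \mapsto a \rightarrow b$. The pointwise actions of
these maps are written $a \otimes A$ and $a \rightarrow A$. The graded
subsethood $\SD(A,B) = \bigwedge_{y \in Y}(A(y) \rightarrow B(y))$ satisfies
\begin{align}
  a \leq \SD(A,B) \quad\text{iff}\quad a \otimes A \subseteq B.
  \label{eq:S}
\end{align}
By a \emph{modulus} we mean an isotone map $\varphi\colon L \to L$ which is
subdiagonal, i.e., $\varphi(a) \leq a$ for all $a$. A (truth-stressing)
\emph{hedge} is a map ${}^*$ with $1^* = 1$, $a^* \leq a$, and
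$(a \rightarrow b)^* \leq a^* \rightarrow b^*$. By adjointness, the hedges are
exactly the moduli satisfying
\begin{align}
  1^* = 1 \quad\text{and}\quad a^* \otimes b^* \leq (a \otimes b)^*.
  \label{eq:hedge}
\end{align}
A hedge is \emph{idempotent} if $a^{**} = a^*$ for all $a$.

\subsection{Closure structures}
Closure operators are extensive, isotone, and idempotent maps. Their sets of
fixed points, or closed elements, are the closure systems, i.e., the subsets
closed under all infima.

\begin{definition}
  Let $\varphi$ be a modulus on a complete residuated lattice. A closure
  operator $\cl$ in $L^Y$ is a \emph{$\varphi$-closure operator} if
  \begin{align}
    \varphi(\SD(A,B)) \leq \SD(\cl(A),\cl(B))
    \quad\text{for all } A,B \in L^Y.
    \label{eq:phi}
  \end{align}
\end{definition}

When $\varphi$ is a hedge ${}^*$, these are the $\LL^*$-closure operators
of~\cite{BFV}. When $\varphi$ is the identity on a non-empty up-set $K$ and $0$
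elsewhere, they are the $\LL_K$-closure operators of~\cite{Be}. When $\varphi$
is the identity on all of $L$, we speak of $\LL$-closure operators.

\begin{definition}
  Following~\cite{Vy}, a \emph{parameterization} of a complete lattice is a
  set $S$ of its lower adjoints containing the identity. An \emph{$S$-closure
  operator} is a closure operator whose closure system is closed under
  $f^\sharp$ for all $f \in S$. We call a class of closure operators in $L^Y$
  \emph{parameterizable} if it is the class of all $S$-closure operators for
  some parameterization $S$ of the lattice $L^Y$.
\end{definition}

The members of $S$ in the last sentence need not act pointwise. For each kind
of closure operators, we give their closure systems the corresponding name.

\section{$P$-closure operators}\label{sec:P}
We first put both approaches into a common form which does not refer to truth
degrees. We then decide when this form reduces to a parameterization.

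\begin{definition}
  Let $f$ and $h$ be lower adjoints in $L$. An isotone map
  $\theta\colon L^X \to L^Z$ \emph{respects} $\pair{f}{h}$ if
  \begin{align}
    h\,\theta(A) \subseteq \theta(fA) \quad\text{for all } A \in L^X.
    \label{eq:resp}
  \end{align}
  It respects $f$ if it respects $\pair{f}{f}$. A \emph{lax parameterization}
  is a set $P$ of pairs $\pair{f}{h}$ of lower adjoints in $L$ with
  $h \leq f$. A \emph{$P$-map} is an isotone map that respects all pairs in
  $P$. A \emph{$P$-closure operator} is a closure operator in $L^Y$ that is a
  $P$-map.
\end{definition}

For our question, nothing is lost by assuming $h \leq f$. Indeed, every
parameterizable class contains the identity operator, which respects
$\pair{f}{h}$ only if $h \leq f$. Note that pointwise suprema and infima of
$P$-maps are $P$-maps.

The case $f = h$ of the following assertion is known, see~\cite{GT,Ru}
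and~\cite[Section~5]{Vy}, and the usual argument carries over.

\begin{theorem}\label{th:shift}
  For a closure operator $\cl$ in $L^Y$ and lower adjoints $f,h$ in $L$, the
  following are equivalent:
  \begin{enumerate}\parskip=0pt
  \item[\itm{1}] $\cl$ respects $\pair{f}{h}$;
  \item[\itm{2}] $\cl(f^\sharp C) \subseteq h^\sharp C$ for every closed $C$;
  \item[\itm{3}] for every closed $C$ there is a closed $D$ with
    $f^\sharp C \subseteq D \subseteq h^\sharp C$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  If \itm{1} holds and $C$ is closed, then
  $h\,\cl(f^\sharp C) \subseteq \cl(ff^\sharp C) \subseteq C$, which
  gives~\itm{2}. If \itm{2} holds, put $C = \cl(fA)$. Then
  $A \subseteq f^\sharp C$, so $\cl(A) \subseteq h^\sharp C$, which
  gives~\itm{1}. Finally, \itm{2} and \itm{3} are equivalent because
  $\cl(f^\sharp C)$ is the least closed element above $f^\sharp C$.
\end{proof}

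In particular, in any complete lattice, the $S$-closure operators are the
closure operators that respect every member of $S$. We also obtain a form
of~\cite[Theorem~1]{Vy} which needs no idempotency. For a modulus $\varphi$ on
a complete residuated lattice, put
\[
  P_\varphi = \{\pair{f_{a\otimes}}{f_{\varphi(a)\otimes}};\, a \in L\}.
\]

\begin{corollary}\label{cor:shift}
  The $\varphi$-closure operators are exactly the $P_\varphi$-closure
  operators. Equivalently, they are the closure operators satisfying
  \[
    \cl(a \rightarrow \cl(A)) \subseteq \varphi(a) \rightarrow \cl(A)
    \quad\text{for all } a \in L \text{ and } A \in L^Y.
  \]
\end{corollary}
\begin{proof}
  Since $a \leq \SD(A,a \otimes A)$ and $\varphi$ is isotone, \eqref{eq:phi}
  yields $\varphi(a) \otimes \cl(A) \subseteq \cl(a \otimes A)$. Conversely,
  this inclusion for $a = \SD(A,B)$ yields~\eqref{eq:phi} by~\eqref{eq:S}. Now
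  apply Theorem~\ref{th:shift}.
\end{proof}

Our criterion uses two objects derived from $P$.

\begin{definition}\label{def:derived}
  Let $\bar P$ consist of $\pair{\one}{\one}$ and all pairs
  $\pair{f_1 \cdots f_n}{h_1 \cdots h_n}$ with each $\pair{f_i}{h_i} \in P$.
  For an arbitrary map $x\colon L \to L$, put
  \[
    x^P = \textstyle\bigvee\{h;\, \pair{f}{h} \in \bar P \text{ and }
    f \leq x\},
    \qquad \Fix(P) = \{x;\, x^P = x\}.
  \]
  Let $\Com(P)$ be the set of lower adjoints which commute with both
  components of every pair in $P$. A non-empty $J \subseteq L$ is
  \emph{$P$-generating} if every element of $L$ is a supremum of elements of
  the form $r(j)$ with $r \in \Com(P)$ and $j \in J$.
\end{definition}

The set $J = L$ is always $P$-generating, and in Section~\ref{sec:examples} a
single element will suffice. The map $x^P$ is a lower adjoint, it depends
isotonically on $x$, and $x^P \leq x$. We have $h \leq f^P$ for
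$\pair{f}{h} \in \bar P$. In particular $\one^P = \one$, so $\Fix(P)$ is a
parameterization; we let it act pointwise on $L^Y$.

Iterating~\eqref{eq:resp} shows that a $P$-map respects every pair in
$\bar P$. By isotony and by taking suprema, it follows that
\begin{align}
  \text{every $P$-map respects $\pair{f}{f^P}$ for every lower adjoint $f$.}
  \label{eq:fP}
\end{align}
Hence every $P$-closure operator is a $\Fix(P)$-closure operator.

The next two lemmas provide a supply of $P$-closure operators. The first turns
any isotone map into a closure operator by placing its input and output on
disjoint parts of the universe.

\begin{lemma}\label{le:test}
  Let $X,Z \subseteq Y$ be disjoint and let $\theta\colon L^X \to L^Z$ be
  isotone. Let $\cl_\theta(A)$ be equal to $A|_Z \cup \theta(A|_X)$ on $Z$ and
  to $A$ elsewhere. Then $\cl_\theta$ is a closure operator whose closure
  system is $\{A;\, \theta(A|_X) \subseteq A|_Z\}$. For lower adjoints
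  $h \leq f$, it respects $\pair{f}{h}$ iff $\theta$ does.
\end{lemma}
\begin{proof}
  The operator is extensive and isotone. It is idempotent because it does not
  change $A|_X$, and its fixed points are as stated. If $\theta$ respects
  $\pair{f}{h}$, then so does $\cl_\theta$, since $h$ preserves suprema and
  $h \leq f$. For the converse, apply~\eqref{eq:resp} for $\cl_\theta$ to
  those $A$ which are $0$ on $Z$, and restrict both sides to $Z$.
\end{proof}

\begin{lemma}\label{le:theta}
  For $U \in L^X$ and $V \in L^Z$, the map $\theta_{U,V}\colon L^X \to L^Z$
  given by
  \[
    \theta_{U,V}(A) = \textstyle\bigcup\{hV;\, \pair{f}{h} \in \bar P
    \text{ and } fU \subseteq A\}
  \]
  is a $P$-map. Moreover, let $J$ be $P$-generating, let $I \in L^J$ be the
  inclusion of $J$ in $L$, and put $\tau = \theta_{I,I}$. Let $Q$ be the set
  of lower adjoints commuting with all members of $\Com(P)$. Then $Q$ contains
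  every $x^P$ and both components of every pair in $\bar P$. For all
  $e,e' \in Q$,
  \begin{align}
    eI \subseteq e'I \ \text{ iff } \ e \leq e',
    \qquad\text{and}\qquad
    \tau(eI) = e^P I.
    \label{eq:tau}
  \end{align}
\end{lemma}
\begin{proof}
  Clearly, $\theta_{U,V}$ is isotone. Let $\pair{f'}{h'} \in P$. If
  $\pair{f}{h} \in \bar P$ and $fU \subseteq A$, then
  $\pair{f'f}{h'h} \in \bar P$ and $f'fU \subseteq f'A$. Thus
  $h'hV \subseteq \theta_{U,V}(f'A)$. Since $h'$ preserves suprema,
  $\theta_{U,V}$ respects $\pair{f'}{h'}$.

  The set $Q$ contains $\one$ and the components of the pairs in $P$, and it
  is closed under compositions and suprema. Hence it contains the maps listed.
  If $eI \subseteq e'I$, then $er(j) = re(j) \leq re'(j) = e'r(j)$ for all
  $r \in \Com(P)$ and $j \in J$. Taking suprema gives $e \leq e'$, and the
  converse is trivial. Consequently, the pairs $\pair{f}{h}$ occurring in the
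  definition of $\tau(eI)$ are exactly those with $f \leq e$. Therefore
  $\tau(eI) = e^P I$.
\end{proof}

We can now find all isotone Galois connections in $L^Y$ that could belong to a
parameterization of the $P$-closure operators.

\begin{theorem}\label{th:admissible}
  Let $P$ be a lax parameterization, let $J$ be $P$-generating, and let
  $|Y| \geq 2|J|$. A lower adjoint $F\colon L^Y \to L^Y$ satisfies
  \begin{align}
    F(\cl(A)) \subseteq \cl(F(A))
    \label{eq:F}
  \end{align}
  for all $P$-closure operators $\cl$ and all $A \in L^Y$ iff $F$ is the
  pointwise action of some $e \in \Fix(P)$. Hence the $\Fix(P)$-closure
  operators form the least parameterizable class containing all $P$-closure
  operators.
\end{theorem}
\begin{proof}
  The if-part follows from~\eqref{eq:fP}. Suppose that~\eqref{eq:F} holds for
  all $P$-closure operators.

  First, we show that $F$ acts pointwise. For $y \in Y$, let $\cl^y(A)$ agree
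  with $A$ at $y$ and be $1$ elsewhere. This defines a $P$-closure operator.
  By isotony and~\eqref{eq:F},
  \[
    F(A)(y) \leq F(\cl^y(A))(y) \leq \cl^y(F(A))(y) = F(A)(y).
  \]
  Thus $F(A)(y) = e_y(A(y))$ for some map $e_y\colon L \to L$. Evaluating $F$
  on constant maps shows that $e_y$ preserves suprema. For $z \neq y$, the
  identity $\theta\colon L^{\{y\}} \to L^{\{z\}}$ is a $P$-map.
  Apply~\eqref{eq:F} to $\cl_\theta$ and to some $A$ with $A(y) = a$ and
  $A(z) = 0$. At $z$, this gives $e_z(a) \leq e_z(0) \vee e_y(a) = e_y(a)$. By
  symmetry, all $e_y$ are equal to a single lower adjoint $e$. By
  Lemma~\ref{le:test}, every $P$-map $L \to L$ and every $P$-map
  $L^J \to L^J$ respects $e$.

  Second, we show that $e \in Q$. Let $r \in \Com(P)$. For
  $\pair{f}{h} \in P$, we have $hr \leq fr = rf$. We also have
  $rhr^\sharp = hrr^\sharp \leq f$, whence $hr^\sharp \leq r^\sharp f$. So both
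  $r$ and $r^\sharp$ are $P$-maps, and therefore $er \leq re$ and
  $er^\sharp \leq r^\sharp e$. The latter inequality gives
  \[
    re \leq rer^\sharp r \leq rr^\sharp er \leq er.
  \]
  Hence $re = er$.

  Finally, $\tau$ respects $e$, and $\tau(I) = I$ by~\eqref{eq:tau}. Thus
  $eI = e\,\tau(I) \subseteq \tau(eI) = e^P I$. By~\eqref{eq:tau} again,
  $e \leq e^P$, so $e \in \Fix(P)$.

  For the last claim, if all $P$-closure operators are $S$-closure operators,
  then $S \subseteq \Fix(P)$ by what we have proved. So all $\Fix(P)$-closure
  operators are $S$-closure operators as well.
\end{proof}

\begin{theorem}\label{th:main}
  Let $P$ be a lax parameterization of a complete lattice $\LL$, let $J$ be
  $P$-generating, and let $|Y| \geq 2|J|$. The following are equivalent:
  \begin{enumerate}\parskip=0pt
  \item[\itm{1}] the class of $P$-closure operators in $L^Y$ is
    parameterizable;
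  \item[\itm{2}] it coincides with the class of $\Fix(P)$-closure operators;
  \item[\itm{3}] $(x^P)^P = x^P$ for all $x\colon L \to L$.
  \end{enumerate}
  If they hold, then $\Fix(P)$ is the largest parameterization of this class.
  If $|Y| \geq 3|J|$, they are also equivalent to:
  \begin{enumerate}
  \item[\itm{4}] the intersection of any two $P$-closure systems in $L^Y$ is a
    $P$-closure system.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Theorem~\ref{th:admissible} gives the equivalence of \itm{1} and \itm{2} and
  the claim about the largest parameterization. Clearly, \itm{2}
  implies~\itm{4}.

  Assume \itm{3}. Let $\cl$ be a $\Fix(P)$-closure operator and let
  $\pair{f}{h} \in P$. Then $h \leq f^P \leq f$ and $f^P \in \Fix(P)$, so
  \[
    h\,\cl(A) \subseteq f^P \cl(A) \subseteq \cl(f^P A) \subseteq \cl(fA).
  \]
  Together with~\eqref{eq:fP}, this proves \itm{2}.

  For the remaining implications, we show that the composition $\tau\tau$ is a
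  $P$-map, where $\tau$ is as in Lemma~\ref{le:theta}. Assume first \itm{2}.
  The map $\tau$ respects each $e \in \Fix(P)$, so
  $e\,\tau\tau(B) \subseteq \tau(e\,\tau(B)) \subseteq \tau\tau(eB)$. Choose
  two disjoint copies of $J$ in $Y$. By Lemma~\ref{le:test},
  $\cl_{\tau\tau}$ is a $\Fix(P)$-closure operator, hence a $P$-closure
  operator. By the same lemma, $\tau\tau$ is a $P$-map.

  Assume instead \itm{4} and $|Y| \geq 3|J|$. Choose disjoint copies
  $J_1,J_2,J_3$ of $J$ in~$Y$. By Lemma~\ref{le:test} and \itm{4},
  \[
    \{A;\, \tau(A|_{J_1}) \subseteq A|_{J_2}\} \cap
    \{A;\, \tau(A|_{J_2}) \subseteq A|_{J_3}\}
  \]
  is the closure system of a $P$-closure operator $\cl$. If $A$ equals $B$ on
  $J_1$ and $0$ elsewhere, then $\cl(A)|_{J_3} = \tau\tau(B)$.
  Restricting~\eqref{eq:resp} for such $A$ to $J_3$ shows again that
  $\tau\tau$ is a $P$-map.

  In either case, \eqref{eq:fP} and~\eqref{eq:tau} give, for every $f \in Q$,
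  \[
    f^P I = f^P \tau\tau(I) \subseteq \tau\tau(fI) = (f^P)^P I,
  \]
  and so $f^P \leq (f^P)^P$. Now let $x$ be arbitrary. For each
  $\pair{f}{h} \in \bar P$ with $f \leq x$, we get
  $h \leq f^P \leq (f^P)^P \leq (x^P)^P$. Hence $x^P \leq (x^P)^P$, which
  proves~\itm{3}.
\end{proof}

The implication from \itm{3} to \itm{2} used no assumption on $Y$. When \itm{3}
fails, the two classes in \itm{2} are still closely related. The next theorem
is in the spirit of the Galois theory of operations and invariant
relations~\cite{Ge}; we prove it by an explicit construction.

\begin{theorem}\label{th:two}
  Let $P$ be any lax parameterization of $\LL$. A set
  $\mathcal{S} \subseteq L^Y$ is a $\Fix(P)$-closure system iff there are a
  set $Z \supseteq Y$ and $P$-closure systems
  $\mathcal{U},\mathcal{V} \subseteq L^Z$ such that
  \[
    \mathcal{S} = \{C|_Y;\, C \in \mathcal{U} \cap \mathcal{V}\}.
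  \]
  If $L$ and $Y$ are finite, then $Z$ can be chosen finite.
\end{theorem}
\begin{proof}
  Every $P$-closure system is closed under infima and under $e^\sharp$ for
  $e \in \Fix(P)$. These properties pass to intersections and to restrictions,
  which proves the if-part.

  Conversely, let $\mathcal{S}$ be a $\Fix(P)$-closure system with closure
  operator $\cl$. For $x \in L^L$, put $x^{(0)} = x$,
  $x^{(\xi+1)} = (x^{(\xi)})^P$, and
  $x^{(\lambda)} = \bigwedge_{\xi < \lambda} x^{(\xi)}$ for limit ordinals
  $\lambda$. This sequence decreases and stays above every member of $\Fix(P)$
  that is below~$x$. So there is an ordinal $\kappa$, finite if $L$ is finite,
  such that for every $x$ the map $x^{(\kappa)}$ is the greatest member of
  $\Fix(P)$ below $x$.

  Take unknowns $C \in L^Y$ and $x_{A,\xi} \in L^L$ for $A \in L^Y$ and
  $\xi \leq \kappa$. Together they form one unknown $G \in L^W$ for a suitable
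  set $W \supseteq Y$. Consider the inequalities
  \begin{gather}
    \theta_{A,\one}(C) \leq x_{A,0}, \qquad
    (x_{A,\xi})^P \leq x_{A,\xi+1}, \qquad
    \textstyle\bigwedge_{\xi < \lambda} x_{A,\xi} \leq x_{A,\lambda},
    \label{eq:sys1} \\
    \textstyle\bigcup_{A \in L^Y} x_{A,\kappa}\,\cl(A) \subseteq C,
    \label{eq:sys2}
  \end{gather}
  for all $A$, all $\xi < \kappa$, and all limit $\lambda \leq \kappa$. Each
  left-hand side is a $P$-map of $G$. For the first two, this follows from
  Lemma~\ref{le:theta} because $x^P = \theta_{\one,\one}(x)$. In the other
  two, each coordinate is an infimum or a supremum of coordinates of $G$.
  Hence the system has the form $\Theta(G) \subseteq G$ for a $P$-map
  $\Theta\colon L^W \to L^W$.

  Let $Z$ be the disjoint union of $W$ and a copy of $W$, and put
  \[
    \mathcal{U} = \{\pair{G}{G'};\, \Theta(G) \subseteq G'\}, \qquad
    \mathcal{V} = \{\pair{G}{G'};\, G' \subseteq G\}.
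  \]
  These are $P$-closure systems by Lemma~\ref{le:test}. The first components
  of the members of $\mathcal{U} \cap \mathcal{V}$ are exactly the solutions
  of our system. It remains to show that $C$ extends to a solution iff
  $C \in \mathcal{S}$.

  For fixed $C$, the least solution of~\eqref{eq:sys1} is
  $x_{A,\xi} = \theta_{A,\one}(C)^{(\xi)}$. For $e \in \Fix(P)$, we have
  $e \leq \theta_{A,\one}(C)$ iff $eA \subseteq C$. Indeed, the pairs
  $\pair{f}{h}$ defining $\theta_{A,\one}(C)$ satisfy
  $hA \subseteq fA \subseteq C$, which gives one direction. If
  $eA \subseteq C$, they include all pairs in $\bar P$ with $f \leq e$, so
  $e = e^P \leq \theta_{A,\one}(C)$. Thus, in the least solution,
  $x_{A,\kappa}$ is the greatest $e \in \Fix(P)$ with $eA \subseteq C$.

  Consequently, \eqref{eq:sys2} can be met iff $A \subseteq e^\sharp C$
  implies $\cl(A) \subseteq e^\sharp C$ for all $A$ and all $e \in \Fix(P)$.
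  This says that $e^\sharp C \in \mathcal{S}$ for all $e \in \Fix(P)$, which
  is equivalent to $C \in \mathcal{S}$.
\end{proof}

\section{Examples}\label{sec:examples}
We apply the criterion to the two settings which motivated~\cite{Vy}. Both have
a one-element generating set.

\subsection{Graded monotony conditions}
Let $\LL$ be a complete residuated lattice and let $\varphi$ be a modulus. Put
\[
  \hat\varphi(a) = \textstyle\bigvee\{\varphi(a_1) \otimes \cdots \otimes
  \varphi(a_n);\, n \geq 0 \text{ and } a_1 \otimes \cdots \otimes a_n
  \leq a\},
\]
where the empty product is $1$. The map $\hat\varphi$ is a modulus above
$\varphi$ and satisfies~\eqref{eq:hedge}. Again by~\eqref{eq:hedge}, it lies
below every hedge above $\varphi$. So $\hat\varphi$ is the least hedge above
$\varphi$, and $\hat\varphi = \varphi$ if $\varphi$ is a hedge.

\begin{theorem}\label{th:graded}
  Let $\varphi$ and $\psi$ be moduli on a complete residuated lattice, and let
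  $|Y| \geq 2$.
  \begin{enumerate}\parskip=0pt
  \item[\itm{1}] The class of $\varphi$-closure operators in $L^Y$ is
    parameterizable iff $\hat\varphi$ is idempotent. Its largest
    parameterization is then $\{f_{\hat\varphi(a)\otimes};\, a \in L\}$.
  \item[\itm{2}] If $|Y| \geq 3$, then the class of $\varphi$-closure systems
    is closed under binary intersections iff $\hat\varphi$ is idempotent.
  \item[\itm{3}] The $\varphi$-closure operators coincide with the
    $\psi$-closure operators iff $\hat\varphi = \hat\psi$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $P = P_\varphi$. All multiplications belong to $\Com(P)$ and
  $a = f_{a\otimes}(1)$, so $J = \{1\}$ is $P$-generating. For any
  $x\colon L \to L$, there is a greatest $a \in L$ with
  $f_{a\otimes} \leq x$, and Definition~\ref{def:derived} gives
  $x^P = f_{\hat\varphi(a)\otimes}$. In particular,
  \[
    (f_{a\otimes})^P = f_{\hat\varphi(a)\otimes}, \qquad
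    \Fix(P) = \{f_{a\otimes};\, \hat\varphi(a) = a\}.
  \]
  Thus condition \itm{3} of Theorem~\ref{th:main} holds iff $\hat\varphi$ is
  idempotent. That theorem and Corollary~\ref{cor:shift} give the present
  claims \itm{1} and \itm{2}.

  By~\eqref{eq:fP} and $\varphi \leq \hat\varphi$, the $\varphi$-closure
  operators are the $\hat\varphi$-closure operators. This proves the if-part
  of \itm{3}. Conversely, suppose that the two classes coincide.
  By~\eqref{eq:hedge}, $\hat\varphi\colon L \to L$ is a $P_\varphi$-map. By
  Lemma~\ref{le:test}, it is then a $P_\psi$-map. Hence~\eqref{eq:fP} gives
  $\hat\psi(a) = \hat\psi(a) \otimes \hat\varphi(1) \leq \hat\varphi(a)$. The
  opposite inequality follows by symmetry.
\end{proof}

For hedges, Theorem~\ref{th:graded}\,\itm{1} turns~\cite[Corollary~2]{Vy} into
an equivalence whenever $|Y| \geq 2$. It also shows that, among conditions
implied by $\SD(A,B) \leq \SD(\cl(A),\cl(B))$, isotone Galois connections
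express nothing beyond idempotent hedges:

\begin{corollary}
  Let $|Y| \geq 2$. Assigning to a hedge ${}^*$ the class of $\LL^*$-closure
  operators gives a bijection between the idempotent hedges and the
  parameterizable classes in $L^Y$ that contain all $\LL$-closure operators.
\end{corollary}
\begin{proof}
  By Theorem~\ref{th:graded}, only surjectivity needs a proof. Let $S$
  parameterize such a class. Theorem~\ref{th:admissible}, applied to the
  identity modulus, gives $S = \{f_{b\otimes};\, b \in M\}$ for some
  $M \subseteq L$. Put $\varphi(a) = \bigvee\{b \in M;\, b \leq a\}$. Since
  $\varphi(b) = b$ for $b \in M$, every $\varphi$-closure operator is an
  $S$-closure operator. Conversely, an $S$-closure operator satisfies
  $b \otimes \cl(A) \subseteq \cl(a \otimes A)$ whenever $b \in M$ and
  $b \leq a$, so it is a $\varphi$-closure operator. By
  Theorem~\ref{th:graded}, $\hat\varphi$ is the required hedge.
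\end{proof}

For a hedge ${}^*$, we call $D$ a \emph{witness} for $C \in L^Y$ and $a \in L$
if
\begin{align}
  a \rightarrow C \subseteq D \subseteq a^* \rightarrow C.
  \label{eq:witness}
\end{align}
By Theorem~\ref{th:shift}, a closure system is an $\LL^*$-closure system iff it
contains a witness for each of its members and each $a \in L$. Every witness
for $C$ contains $C$. If $a \rightarrow C = C$, then $C$ is its own witness.

\begin{remark}
  The bounds $2$ and $3$ in Theorem~\ref{th:graded} cannot be lowered. Take the
  chain $0 < p < q < 1$ with $\otimes = \min$, and the non-idempotent hedge
  with $q^* = p$ and $p^* = 0$. Here $a \rightarrow b$ is $1$ if $a \leq b$ and
  $b$ otherwise.

  (a) If $|Y| = 1$, then $a \rightarrow C \in \{C,1_Y\}$. So every closure
  operator is an $\LL^*$-closure operator, and $\{\one\}$ parameterizes the
  class.

  (b) Let $|Y| = 2$ and $C = \pair{c_1}{c_2}$, say with $c_1 \leq c_2$. If
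  neither $C$ nor $1_Y$ is a witness for $C$ and $a$, then $c_1 < a^*$ and
  $a \leq c_2$. Both bounds in~\eqref{eq:witness} are then $\pair{c_1}{1}$, so
  this witness lies in every $\LL^*$-closure system containing $C$. Hence the
  class of $\LL^*$-closure systems is closed under intersections, although the
  hedge is not idempotent.
\end{remark}

\begin{example}
  (a) On $[0,1]$ with the G\"odel, product, or \L ukasiewicz multiplication,
  $a^* = a^2$ is a hedge. For the first two, \eqref{eq:hedge} holds with
  equality, and for the third it follows from $(1-a)(1-b) \geq 0$. The only
  fixed points are $0$ and~$1$. So for $|Y| \geq 2$ the class of
  $\LL^*$-closure operators is not parameterizable, and the least
  parameterizable class containing it consists of all closure operators. By
  Theorem~\ref{th:two}, \emph{every} closure system in $[0,1]^Y$ is a
  projection of the intersection of two $\LL^*$-closure systems over a larger
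  universe.

  (b) Idempotency of $\varphi$ itself is not necessary. For the \L ukasiewicz
  multiplication, let $\varphi(a) = \max(0,a-(1-a)^2)$. This modulus is not
  idempotent. Taking $n$ factors equal to $1-(1-a)/n$ gives
  $\hat\varphi(a) \geq a-(1-a)^2/n$. Hence $\hat\varphi$ is the identity, and
  the class is parameterizable.
\end{example}

\subsection{Conditions involving time shifts}
Let $L$ be the power set of $\mathbb{Z}$. The elements of $L^Y$ are then sets of
attributes annotated by time points, as in~\cite[Section~4]{Vy}. For
$T \subseteq \mathbb{Z}$, put $f_T(a) = \{i+t;\, i \in a,\ t \in T\}$. These
lower adjoints commute with each other, and $T = f_T(\{0\})$. So the single
element $\{0\}$ forms a $P$-generating set for every lax parameterization $P$
built from them, and Theorem~\ref{th:main} applies as soon as $|Y| \geq 2$.

\begin{example}
  Let $P = \{\pair{f_{\{1,2\}}}{f_{\{1\}}}\}$. This allows a conclusion to be
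  shifted by one time unit provided that the premises hold shifted both by one
  and by two units. The pairs in $\bar P$ are
  $\pair{f_{\{n,\ldots,2n\}}}{f_{\{n\}}}$ for $n \geq 0$. Thus
  $(f_{\{1,2\}})^P = f_{\{1\}}$ and $(f_{\{1\}})^P = f_\emptyset$. For
  $|Y| \geq 2$, no system of isotone Galois connections expresses this
  condition.
\end{example}

\section{Properties of $\LL^*$-closure operators}\label{sec:props}
One might still hope to treat a non-idempotent hedge by encoding its closure
operators as $S$-closure operators in a different lattice. We show two
obstacles to such encodings. In this section, $\LL$ is a finite residuated
lattice, ${}^*$ is a hedge on it, and $Y$ is finite.

\subsection{The lattice of operators}
Pointwise infima of $\LL^*$-closure operators are $\LL^*$-closure operators,
so these operators form a lattice under the pointwise order. It is dual to the
lattice of $\LL^*$-closure systems. In the latter, the join is
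$\mathcal{U} \sqcup \mathcal{V} = \{C \cap D;\, C \in \mathcal{U},\
D \in \mathcal{V}\}$, and the meet $\mathcal{U} \sqcap \mathcal{V}$ is the
largest $\LL^*$-closure system contained in $\mathcal{U} \cap \mathcal{V}$.

A lattice is \emph{meet-semidistributive} if $x \wedge y = x \wedge z$ implies
$x \wedge y = x \wedge (y \vee z)$. We use two notions
from~\cite[Section~4.1]{Vy}. A parameterization of an algebraic lattice is
\emph{compact} if its members preserve compact elements. A closure operator is
\emph{algebraic} if the closure of each element is the supremum of the
closures of the compact elements below it. Both conditions are automatic in
finite lattices.

\begin{theorem}\label{th:sd}
  Let ${}^*$ be a hedge on a finite residuated chain $\LL$, and let $Y$ be
  finite with $|Y| \geq 3$. The following are equivalent:
  \begin{enumerate}\parskip=0pt
  \item[\itm{1}] ${}^*$ is idempotent;
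  \item[\itm{2}] the lattice of $\LL^*$-closure operators in $L^Y$ is
    isomorphic to the lattice of algebraic $S$-closure operators for some
    compact parameterization $S$ of some algebraic lattice;
  \item[\itm{3}] the lattice of $\LL^*$-closure operators in $L^Y$ is
    meet-semidistributive.
  \end{enumerate}
\end{theorem}
\begin{proof}
  By Theorem~\ref{th:graded}, \itm{1} implies \itm{2}.

  Assume \itm{2}, and let $K$ be the join-semilattice of compact elements of
  the algebraic lattice. We use two known facts. First, sending $\cl$ to
  $\{\pair{a}{b} \in K^2;\, \cl(a) = \cl(b)\}$ is an order isomorphism from the
  algebraic closure operators onto the congruences of $K$. This is a theorem
  of Fajtlowicz and Schmidt, see~\cite[Theorem~2]{AN}. Second, the congruence
  lattice of any semilattice is meet-semidistributive~\cite{Pa}.

  If $\cl$ respects $f \in S$, then $\cl(f(a)) = \cl(f(\cl(a)))$, so its
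  congruence is compatible with $f$. Conversely, let the congruence be
  compatible with $f$. For $a,b \in K$ with $b \leq \cl(a)$, we get
  $f(b) \leq \cl(f(a \vee b)) = \cl(f(a))$. Taking suprema and using
  algebraicity shows that $\cl$ respects $f$. The congruences compatible with
  all $f \in S$ form a sublattice of the congruence lattice of $K$, which
  proves~\itm{3}.

  Finally, suppose that ${}^*$ is not idempotent. By
  Theorem~\ref{th:graded}\,\itm{2}, there are $\LL^*$-closure systems
  $\mathcal{U},\mathcal{V}$, an element $C \in \mathcal{U} \cap \mathcal{V}$,
  and $a \in L$ such that $\mathcal{U} \cap \mathcal{V}$ contains no witness
  for $C$ and $a$. Then $a \rightarrow C \neq C$. Since $\LL$ is a finite
  chain, there is a greatest $m$ with $m \rightarrow C \neq C$. Put
  $E = m \rightarrow C$, so that $C \subsetneq E$. Let
  \[
    \mathcal{U}_0 = \{D \in \mathcal{U};\, E \subseteq D\}, \qquad
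    \mathcal{U}_1 = \mathcal{U}_0 \cup \{C\},
  \]
  and define $\mathcal{V}_0,\mathcal{V}_1$ in the same way.

  These four sets are closure systems, and we check that they contain the
  required witnesses. For members of $\mathcal{U}_0$, witnesses from
  $\mathcal{U}$ lie in $\mathcal{U}_0$. For $C$ and $b \in L$, either
  $b \rightarrow C = C$ and $C$ is its own witness, or $b \leq m$. In the
  latter case, a witness from $\mathcal{U}$ contains
  $b \rightarrow C \supseteq E$ and so lies in $\mathcal{U}_0$. The same
  applies to $\mathcal{V}$.

  Put $\mathcal{X} = \mathcal{U}_0 \sqcup \mathcal{V}_0$. All its members
  contain $E$, so
  \[
    \mathcal{X} \sqcup \mathcal{U}_1 = \mathcal{X} \sqcup \mathcal{V}_1
    = \mathcal{X} \cup \{C\} \neq \mathcal{X}.
  \]
  By the choice of $C$ and $a$, the system
  $\mathcal{U}_1 \sqcap \mathcal{V}_1$ does not contain $C$. Hence
  $\mathcal{X} \sqcup (\mathcal{U}_1 \sqcap \mathcal{V}_1) = \mathcal{X}$.
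  Passing to the dual lattice, we see that \itm{3} fails.
\end{proof}

\subsection{Entailment of if-then rules}
A \emph{rule} is an expression $A \Rightarrow B$ with $A,B \in L^Y$. A closure
operator $\cl$ \emph{satisfies} it if $B \subseteq \cl(A)$. For a set $\Sigma$
of rules, we write $\Sigma \models_* A \Rightarrow B$ if every $\LL^*$-closure
operator satisfying $\Sigma$ satisfies $A \Rightarrow B$. For idempotent
hedges, this is the consequence relation described by the inference system
of~\cite[Section~4.1]{Vy}. In the \emph{entailment problem}, $\LL$ and ${}^*$
are fixed, and $Y$, $\Sigma$, and $A \Rightarrow B$ form the input.

Call $C \in L^Y$ a \emph{model} of $A \Rightarrow B$ if $A \subseteq C$ implies
$B \subseteq C$. Call a family of elements of $L^Y$ \emph{supported} if it
contains a witness for each of its members and each degree in $L$.

\begin{lemma}\label{le:supported}
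  We have $\Sigma \models_* A \Rightarrow B$ iff every member of every
  supported family of models of $\Sigma$ is a model of $A \Rightarrow B$.
\end{lemma}
\begin{proof}
  A closure operator satisfies a rule iff all its closed elements are models
  of the rule. Since $\LL^*$-closure systems are supported, the if-part
  follows. Conversely, close a supported family of models of $\Sigma$ under
  intersections. Intersections of models are models. By~\eqref{eq:witness}, an
  intersection of witnesses is a witness for the corresponding intersection.
  So the result is an $\LL^*$-closure system consisting of models of $\Sigma$,
  and the only-if part follows.
\end{proof}

The polynomial bound in the next theorem uses the familiar reduction for
idempotent hedges, cf.~\cite{BV}, and is included for comparison. Evaluating a
quantified Boolean formula along a tree of states is a standard idea in modal
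logic~\cite{La}. The difficulty here is that degrees can only increase along a
branch, while each state is also constrained by its successors.

\begin{theorem}\label{th:pspace}
  For every hedge on a finite residuated lattice, the entailment problem is in
  {\rm PSPACE}. It is in {\rm P} if the hedge is idempotent. There is a hedge
  on a seven-element BL-chain for which it is {\rm PSPACE}-complete.
\end{theorem}
\begin{proof}
  \emph{Upper bounds.} The union $\mathcal{G}$ of all supported families of
  models of $\Sigma$ is supported. Therefore $C \in \mathcal{G}$ iff $C$ is a
  model of $\Sigma$ and, for each $a$ with $a \rightarrow C \neq C$, some
  witness for $C$ and $a$ belongs to $\mathcal{G}$. Such witnesses strictly
  contain $C$. Testing them recursively thus takes depth at most
  $|L| \cdot |Y|$ and polynomial space. By Lemma~\ref{le:supported},
  entailment is in PSPACE.

  If ${}^*$ is idempotent, then $a^* \rightarrow C$ is a witness for $C$ and
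  $a$, and it is the only witness for $C$ and $a^*$. The fixed points of
  ${}^*$ are closed under $\otimes$ by~\eqref{eq:hedge}. Hence $\mathcal{G}$
  consists of those $C$ for which all $a^* \rightarrow C$ are models of
  $\Sigma$. These are the models of the rules
  $a^* \otimes E \Rightarrow a^* \otimes F$, where $a \in L$ and
  $E \Rightarrow F$ is in $\Sigma$. The least such model containing $A$ is
  found in polynomial time by applying these rules repeatedly.

  \smallskip
  \emph{The hedge.} Let $\LL$ be the chain
  $0 < p < q < r < \alpha < \beta < 1$, obtained as the ordinal sum of the
  five-element \L ukasiewicz chain $\{0,p,q,r,1\}$ and the G\"odel chain
  $\{\alpha,\beta,1\}$. It is a BL-chain. We use only that $q \otimes q = 0$
  and that, for $x \in \{\alpha,\beta\}$, the degree $x \rightarrow v$ is $1$
  if $x \leq v$ and $v$ otherwise. Put
  \[
    1^* = 1, \qquad \beta^* = q, \qquad \alpha^* = p, \qquad
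    v^* = 0 \ \text{ for } v < \alpha.
  \]
  This modulus satisfies~\eqref{eq:hedge} because $u^* \otimes v^* = 0$ for
  $u,v < 1$.

  \smallskip
  \emph{The reduction.} Let
  $\Phi = \mathsf{Q}_1 z_1 \cdots \mathsf{Q}_n z_n\,\Psi$ be a closed
  quantified Boolean formula, where $n \geq 1$ and $\Psi$ is in disjunctive
  normal form with non-empty terms. Deciding the truth of such formulas is
  PSPACE-complete, by~\cite{SM} and complementation. Put $N = 2n$. Number the
  literal $z_k$ by $2k-1$ and $\neg z_k$ by $2k$, so that the terms become
  subsets of $\{1,\ldots,N\}$.

  For words $w = w_1 \cdots w_\ell$ over $\{\alpha,\beta\}$ with $\ell \leq N$,
  define Boolean values $\nu(w)$ by downward recursion:
  \begin{itemize}\parskip=0pt
  \item if $\ell = N$, then $\nu(w)$ holds iff some term $T$ has
    $w_i = \alpha$ for all $i \in T$;
  \item if $\ell$ is odd, then $\nu(w)$ is $\nu(w\beta)$ for
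    $w_\ell = \alpha$, and $\nu(w\alpha)$ for $w_\ell = \beta$;
  \item if $\ell = 2k-2 < N$, then $\nu(w)$ is the disjunction of
    $\nu(w\alpha)$ and $\nu(w\beta)$ for $\mathsf{Q}_k = \exists$, and their
    conjunction for $\mathsf{Q}_k = \forall$.
  \end{itemize}
  The blocks $\alpha\beta$ and $\beta\alpha$ encode the values true and false
  of a variable. So for the empty word $\varepsilon$, the value
  $\nu(\varepsilon)$ is the truth value of $\Phi$.

  Let $\sigma(w)$ mean that $w$ ends with $\alpha$ and $\nu(w)$ holds. Let
  $\mu(w)$ be $\nu(w)$ for even $\ell$ and $\nu(w\alpha)$ for odd $\ell$. Then,
  for $\ell < N$,
  \begin{align}
    \sigma(w\alpha) = \nu(w\alpha), \qquad
    \mu(w\beta) = \nu(w\beta), \qquad
    \sigma(w\beta) \text{ is false}.
    \label{eq:messages}
  \end{align}

  The universe $Y$ consists of \emph{timer attributes} $t_{i,j}$ for
  $0 \leq i \leq j \leq N$ and \emph{message attributes} $s_i,m_i$ for
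  $0 \leq i \leq N$. We write elements of $L^Y$ by listing attributes with
  their non-zero degrees as superscripts. The set $\Sigma$ consists of the
  following rules:
  \begin{enumerate}\parskip=0pt
  \item[(R0)] $0_Y \Rightarrow \{t_{0,0}^1\}$;
    $\{t_{i,j}^1\} \Rightarrow \{t_{i,j+1}^\beta\}$ for $i \leq j < N$; and
    $\{t_{0,i-1}^1\} \Rightarrow \{t_{i,i}^\alpha\}$ for $i \geq 1$;
  \item[(R1)] $\{t_{i,N}^1;\, i \in T\} \Rightarrow \{m_N^1\}$ for each term
    $T$;
  \item[(R2)] $\{t_{i,i}^1,m_{i+1}^q\} \Rightarrow \{s_i^1\}$ and
    $\{s_{i+1}^p\} \Rightarrow \{m_i^1\}$ for odd $i$;
  \item[(R3)] for $i = 2k-2 < N$: the rules
    $\{s_{i+1}^p\} \Rightarrow \{m_i^1\}$ and
    $\{m_{i+1}^q\} \Rightarrow \{m_i^1\}$ if $\mathsf{Q}_k = \exists$, and the
    rule $\{s_{i+1}^p,m_{i+1}^q\} \Rightarrow \{m_i^1\}$ if
    $\mathsf{Q}_k = \forall$;
  \item[(R4)] $\{t_{i,i}^1,m_i^1\} \Rightarrow \{s_i^1\}$ for even $i \geq 2$.
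  \end{enumerate}
  It can be constructed in polynomial time. We claim that
  $\Sigma \models_* 0_Y \Rightarrow \{m_0^1\}$ iff $\Phi$ is true.

  \smallskip
  \emph{True formulas give entailment.} Let $\cl$ be an $\LL^*$-closure
  operator satisfying $\Sigma$. Put $D_\varepsilon = \cl(0_Y)$ and
  $D_{wx} = \cl(x \rightarrow D_w)$ for $x \in \{\alpha,\beta\}$. All $D_w$
  are models of $\Sigma$, and Corollary~\ref{cor:shift} gives
  $x^* \otimes D_{wx} \subseteq D_w$.

  By induction on the length $\ell$ of $w$, we have $D_w(t_{i,\ell}) = 1$ for
  $i = 0$ and for each $i$ with $w_i = \alpha$. Indeed, for these $i$, (R0)
  gives $D_w(t_{i,\ell+1}) \geq \beta$, and either letter raises this degree
  to $1$. It also gives $D_w(t_{\ell+1,\ell+1}) \geq \alpha$, and the letter
  $\alpha$ raises this degree to $1$.

  Next, by downward induction, $\mu(w)$ implies $D_w(m_\ell) = 1$, and
  $\sigma(w)$ implies $D_w(s_\ell) = 1$. For $\ell = N$, use (R1) and (R4).
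  For $\ell < N$, the induction hypothesis and~\eqref{eq:messages} show that
  $\nu(w\alpha)$ implies $D_w(s_{\ell+1}) \geq \alpha^* = p$, and that
  $\nu(w\beta)$ implies $D_w(m_{\ell+1}) \geq \beta^* = q$. Now use (R2) for
  odd $\ell$, and (R3) and (R4) for even $\ell$. If $\Phi$ is true, we obtain
  $\cl(0_Y)(m_0) = 1$.

  \smallskip
  \emph{False formulas give a countermodel.} We define $C_w \in L^Y$ for each
  word $w$ of length $\ell \leq N$. Say that timer $i \geq 1$ is \emph{running}
  at $w$ if $w_k = \alpha$ for some $k$ with $i \leq k \leq \ell$. In that
  case, put $\pi_i = i + \ell - k$ for the least such $k$. Timer $0$ is always
  running, with $\pi_0 = \ell$. Put
  \[
    C_w(t_{i,j}) =
    \begin{cases}
      1, & \text{if timer $i$ is running and } j \leq \pi_i, \\
      \beta, & \text{if timer $i$ is running and } j = \pi_i + 1, \\
      \alpha, & \text{if timer $i$ is not running and } j = i \leq \ell + 1, \\
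      q, & \text{otherwise.}
    \end{cases}
  \]
  Thus $C_w(t_{i,j}) < 1$ for $j > \ell$. For $1 \leq i \leq \ell$, we have
  $C_w(t_{i,\ell}) = 1$ iff $w_i = \alpha$. The message attributes get the
  following degrees:
  \[
    \begin{array}{c|cccc}
      & i < \ell & i = \ell & i = \ell + 1 & i > \ell + 1 \\
      \hline
      C_w(s_i) & 1 & 1 \text{ if } \sigma(w), \text{ else } q &
      p \text{ if } \nu(w\alpha), \text{ else } 0 & 0 \\
      C_w(m_i) & 1 & 1 \text{ if } \mu(w), \text{ else } q &
      q \text{ if } \nu(w\beta), \text{ else } p & 0
    \end{array}
  \]

  Each $C_w$ is a model of (R0) by the definition of the timers. Consider a
  rule in (R1)--(R4) with consequent $\{s_i^1\}$ or $\{m_i^1\}$. If
  $i < \ell$, the consequent is contained in $C_w$. If $i > \ell$, the
  antecedent is not: it requires degree $1$ of some $t_{k,N}$ or of $m_i$, or
  a non-zero degree of a message with index $i+1$. Let $i = \ell$. For
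  $\ell < N$, we have $C_w(s_{\ell+1}) \geq p$ iff $\nu(w\alpha)$, and
  $C_w(m_{\ell+1}) \geq q$ iff $\nu(w\beta)$. Combine this with the
  description of $C_w(t_{k,\ell})$ and the definition of $\nu$. It follows
  that the antecedent of a rule for $m_\ell$ is contained in $C_w$ only if
  $\mu(w)$ holds, and that of a rule for $s_\ell$ only if $\sigma(w)$ holds.
  So $C_w$ is a model of~$\Sigma$.

  Let $\ell < N$ and $x \in \{\alpha,\beta\}$. We check that $C_{wx}$ is a
  witness for $C_w$ and $x$. The inclusion
  $x \rightarrow C_w \subseteq C_{wx}$ says that no degree decreases and that
  degrees at least $x$ become $1$. For timer attributes this holds because all
  their degrees are at least $q$, each running timer advances by one, and a
  degree $\alpha$ becomes $1$ for $x = \alpha$ and stays $\alpha$ for
  $x = \beta$. Messages with index at most $\ell$ have degree $1$ in $C_{wx}$.
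  Those with index $\ell + 1$ have degree at most $q$ in $C_w$ and at least
  $q$ in $C_{wx}$. The other messages have degree $0$ in $C_w$.

  It remains to check $x^* \otimes C_{wx} \subseteq C_w$. On timer attributes
  and on messages with index at most $\ell$, the degrees in $C_w$ are at least
  $q \geq x^*$. On any other message, the degree in $C_{wx}$ is either at most
  $q$, so that the product is $0$, or equal to $1$. If
  $C_{wx}(s_{\ell+1}) = 1$, then $x = \alpha$ and $\nu(w\alpha)$ holds
  by~\eqref{eq:messages}, so $C_w(s_{\ell+1}) = p = x^*$. Suppose that
  $C_{wx}(m_{\ell+1}) = 1$. For $x = \alpha$, we use
  $C_w(m_{\ell+1}) \geq p$. For $x = \beta$, \eqref{eq:messages} gives
  $\nu(w\beta)$, so $C_w(m_{\ell+1}) = q = x^*$.

  If $\ell = N$, all degrees in $C_w$ are at least $q$, so $1_Y$ is a witness
  for both $\alpha$ and $\beta$. For degrees below $\alpha$, the element $1_Y$
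  is always a witness. For the degree $1$, each element is its own witness.
  Hence all $C_w$ together with $1_Y$ form a supported family of models of
  $\Sigma$. If $\Phi$ is false, then $C_\varepsilon(m_0) = q < 1$, and
  Lemma~\ref{le:supported} gives
  $\Sigma \not\models_* 0_Y \Rightarrow \{m_0^1\}$.
\end{proof}

Thus, unless $\mathrm{P} = \mathrm{PSPACE}$, entailment for this hedge has no
polynomial-time translation to entailment for an idempotent hedge on a fixed
finite residuated lattice, even if the translation may introduce new
attributes.

\section{Conclusion}\label{sec:conclusion}
For universes with at least two elements, we have replaced the sufficient
conditions of~\cite{Vy} by a necessary and sufficient one: the monotony
condition given by a modulus is expressible by isotone Galois connections iff
the least hedge above the modulus is idempotent. The same principle governs
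lax parameterizations in sufficiently large powers of any complete lattice.
When it fails, the least parameterizable class containing the given one is
reached by one intersection and one projection.

Some questions remain open. We have not classified the parameterizable moduli
for one-element universes, where idempotency is not necessary.
Theorem~\ref{th:sd} is proved only for finite chains. The hardness in
Theorem~\ref{th:pspace} is proved for one hedge, and we do not claim it for all
non-idempotent hedges. It would be useful to know which of them admit
polynomial-time entailment.

\end{document}
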